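# The Number of Price Experiments Needed to Sell a Limited Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A seller has $k$ units for buyers who arrive as a Poisson process of known constant rate during a finite season. Values follow an unknown regular distribution on $[1,H]$. Before the season, the seller may test prices adaptively and observe the exact conversion rate at each. We ask how many experiments she needs to earn a $1-\epsilon$ fraction of the revenue of the optimal dynamic pricing policy.

**Methodology/results:** For $H\ge4$ and $\epsilon\le1/100$, in the worst case over distributions and season lengths, the answer is
$$\Theta\Big(\log\frac{\log H}{\epsilon}+\epsilon^{-1/2}k^{-1/4}\Big),$$
with absolute constants. The lower bound allows randomization and learning from sales. The upper bound rests on a change of clock that turns dynamic pricing into a concave program. The same arguments show that the best ladder of $m\ge2$ prices loses a $\Theta(1/(m^2\sqrt k))$ fraction of revenue in the worst case. For $k$-unit auctions with $n$ independent regular bidders, $n(1+\epsilon^{-1/2}k^{-1/4})$ experiments suffice up to logarithmic factors. Dominant-strategy auctions need this order when $n\ge2k$, $H\ge2n/k$ and $\epsilon\sqrt k$ is small.

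**Managerial implications:** With exact feedback and regular demand, logarithmically many experiments bring the loss down to order $1/\sqrt k$. Further gains come much more slowly, as the worst-case loss then falls only with the square of the number of experiments.

## 1 Introduction

This paper concerns a firm that must sell a fixed inventory before a deadline, as airlines, hotels and fashion retailers do. Every sale uses a unit that could have been sold later. The opportunity cost of that unit changes with the remaining stock and time, and the best price changes with it.

Computing these prices requires the demand curve, which firms usually know only at the few prices they have tried. Bahamou, Besbes and Mouchtaki (2024) quantify the value of such data for a seller who faces one buyer. They find that, under regular demand, a handful of well-chosen conversion rates can certify a nearly optimal price. Their seller has only to locate the peak of the revenue curve. A seller with limited inventory needs a good price for each opportunity cost she is likely to meet, and these costs themselves depend on the unknown curve.

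Our goal is to determine how far fast revenue maximization survives scarcity. We keep the information model of Bahamou et al., in which an experiment reveals the exact conversion rate at one price. We replace their single buyer by the dynamic pricing model of Gallego and van Ryzin (1994). The benchmark is the optimal dynamic policy of a seller who knows the distribution.

### 1.1 Main Contributions

**The optimal number of experiments.** Theorem 1 shows that, for regular demand on $[1,H]$ with $H\ge4$ and for $\epsilon\le1/100$, the worst-case number of experiments is of order $\log(\log H/\epsilon)+(\epsilon\sqrt k)^{-1/2}$. The bounds match up to absolute constants, simultaneously in $\epsilon$, $k$ and $H$. There are thus two regimes. The loss first falls exponentially with the number $N$ of experiments, and it then follows the law $1/(N^2\sqrt k)$. The constants in our proofs are large, and we have not tried to optimize them.

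**A concave reformulation.** In calendar time, the seller's prices control the noise she faces. In Section 3 we measure time by cumulative sales intensity instead. The noise becomes exogenous, and the problem becomes exactly that of spending a budget over a random lifetime with concave utility. Policies can then be averaged. This lets us prescribe an accuracy for each part of the demand curve without knowing where the optimal policy spends its time.

**Price ladders.** Theorem 2 shows that, for every distribution on $[1,H]$ and every $m\ge2$, some set of $m$ prices supports a policy that loses an $O(1/(m^2\sqrt k))$ fraction of the optimal revenue. For $H\ge4$, this order is attained by regular distributions.

**Auctions and networks.** Section 5 treats selling problems with several regular demand curves. If the optimal revenue is within a fraction $g\le1/2$ of its deterministic relaxation, then $1+\sqrt{g/\epsilon}$ experiments per curve suffice, up to logarithmic factors (Theorem 3). This gives upper bounds for network pricing with independent demands and for $k$-unit auctions. For dominant-strategy auctions with $n\ge2k$ bidders, $H\ge2n/k$ and small $\epsilon\sqrt k$, Theorem 4 gives a lower bound that matches up to these factors.

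### 1.2 Literature Review

Pricing from exact conversion rates is studied by Allouah, Bahamou and Besbes (2023) for one observed price and by Bahamou et al. (2024) for any number. Neither has an inventory constraint. We use the convexity of the reciprocal conversion rate that underlies their envelopes. The logarithmic term in Theorem 1 is the familiar cost of bisection or ternary search in their setting. Ahmadnejadsaein, Bennouna and El Housni (2026) study the value of experiments for assortments.

With binary feedback, Paes Leme et al. (2023a) and H. Chen et al. (2025) bound the number of buyers needed to learn a price. Besbes and Zeevi (2009) and Wang, Deng and Ye (2014) learn demand during the season, and the latter reach a relative loss close to $1/\sqrt k$. Our second regime concerns losses below that level.

Gallego and van Ryzin (1994) prove that a static policy loses $O(1/\sqrt k)$, and Dütting, Fischer and Klimm (2016) study the gap between static and dynamic prices. Jasin (2014) obtains smaller losses by re-solving when demand is smooth. Policies with few prices are analyzed for prophet inequalities by Perez-Salazar, Singh and Toriello (2022) and Huang (2026), and for reusable resources by Balseiro, Ma and Zhang (2023). Losses of order $1/m^2$ from $m$ classes are classical (Wilson 1989; Blumrosen, Nisan and Segal 2007). To our knowledge, the joint dependence on $m$ and $k$ in Theorem 2 is new.

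The closest work on auctions is by J. Chen et al. (2018), who study non-adaptive value and quantile queries. For one item and regular bidders they prove bounds of $\Omega(n/\epsilon)$ and $O((n/\epsilon)\log(n/\epsilon))$, and they ask what adaptive queries can achieve. Hu et al. (2021) extend the model to targeted samples. Theorem 4 with $k=1$ shows that the adaptive rate for regular bidders with bounded values is $n/\sqrt\epsilon$, up to logarithmic factors.

Several of our ingredients come from elsewhere. The exponent $1/2$ is that of polygonal approximation of convex functions (Rote 1992), which Paes Leme et al. (2023b) obtain for regular distributions. The function $P$ of Section 3 is the unit revenue function of Y. Chen and Farias (2013). Time changes of point processes are standard (Brémaud 1981), and consumption over a random lifetime goes back to Yaari (1965). The closed form in our lower bound is modeled on Gallego and van Ryzin's solution for exponential demand. The first stage in Theorem 3 follows the scaling approach to separable convex programs (Hochbaum and Shanthikumar 1990).

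## 2 Problem Formulation

Buyers arrive as a Poisson process of rate one during a season of length $T$. Their values are independent draws from a distribution $F$ on $[1,H]$. The conversion rate at price $p$ is $q(p)=\mathbb P(v\ge p)$, and $z(p)=1/q(p)\in[1,\infty]$ is the expected time per sale. The seller has $k\ge1$ units and knows $k$, $T$ and $H$. We write $\delta=k^{-1/2}$. The symbols $O$, $\Omega$, $\Theta$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Distribution class.** We call $F$ *regular* if $z$ is convex on $[1,H]$. This is the usual condition that the virtual value $p-z(p)/z'(p)$ be nondecreasing, with an atom allowed at the top of the support.

**Policies and performance.** A policy offers each buyer a price or turns him away. It may randomize and may use all past arrivals and purchase decisions. For a compact set $A\subseteq[1,H]$ of allowed prices, let
$$\Pi_A(c)=\max_{p\in A}\,(p-c)^+q(p).$$
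The optimal revenue $V_A(t,x)$ with time $t$ and stock $x$ remaining is the unique solution of
$$\partial_tV_A(t,x)=\Pi_A(c(t,x)),\qquad c(t,x)=V_A(t,x)-V_A(t,x-1),\tag{2.1}$$
with $V_A(0,x)=V_A(t,0)=0$ (Gallego and van Ryzin 1994). Indeed, by Dynkin's formula, the expected revenue $\mathrm{Rev}$ of any policy with prices in $A$ satisfies
$$V_A(T,k)-\mathrm{Rev}=\mathbb E\sum\big[\Pi_A(c)-(p-c)q(p)\big].\tag{2.2}$$
The sum is over buyers who find stock, $p$ is the price offered, and $c$ is evaluated at the state the buyer finds. A buyer who is turned away contributes $\Pi_A(c)$. We write $V_A=V_A(T,k)$ and $V=V_{[1,H]}$. A seller who knows $q$ on a finite set $B$ can compute a policy that earns $V_B$.

**Experiments.** An experiment chooses a price $p$ and observes $q(p)$. Experiments take place before the season and use no stock. A procedure chooses them adaptively, possibly at random, and then selects a policy. Let $N(\epsilon,k,H)$ be the least $N$ such that, for every $T$, some procedure with at most $N$ experiments earns at least $(1-\epsilon)V$ in expectation for every regular $F$.

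## 3 Reduction to a Concave Program

To choose experiments well, the seller must know how an error in the demand curve affects revenue. We answer this in three steps. We first change the clock, then show that a near-optimal policy needs only a narrow range of sales rates, and finally derive a tolerance for errors. Proofs are in Appendix A.

### 3.1 A Change of Clock

Consider a clock that runs at speed $q(p)$ while price $p$ is posted. On this clock, sales occur at rate one whatever the policy. One unit of clock time earns $p$ in expectation and uses $z(p)$ units of calendar time.

Formally, let $S$ be the $k$-th jump time of a Poisson process of rate one. A *plan* is a nonnegative process $(z_s)$, predictable with respect to that Poisson process, with $\int_0^Sz_s\,ds\le T$. For a function $P$ on $[0,\infty)$, define
$$W(P)=\sup_{\text{plans}}\ \mathbb E\int_0^SP(z_s)\,ds .$$
Let $P_A$ be the least concave nondecreasing function with $P_A(0)=0$ and $P_A(z(p))\ge p$ for all $p\in A$ with $q(p)>0$.

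**Proposition 1 (Concave reformulation).** *For every distribution $F$ and every compact $A$ that contains a price with $q(p)>0$, we have $V_A=W(P_A)$.*

The set of plans is convex and does not depend on $F$. All dependence on demand is in the utility $P_A$.

### 3.2 Localization

By rescaling both axes of $P$, we may assume that $T=k$ and $P(1)=1$. We call $P$ *normalized* if in addition it is continuous, concave and nondecreasing with $P(0)=0$. Its slope at $z$ is then at most $\max\{1,1/z\}$. Since $S$ has mean and variance $k$, we have $\mathbb E(S-k)^+\le\sqrt k/2$. The plan that uses rate one until the budget is spent, together with Jensen's inequality, gives
$$k-\sqrt k/2\le W(P)\le k.\tag{3.1}$$

For $Z\ge1$, let $I(Z)=[(1+Z\delta)^{-1},\,1+Z\delta]$. Let $P^Z$ equal $P$ on $I(Z)$ and $-4$ elsewhere.

**Lemma 1 (Localization).** *For every normalized $P$ and every $Z\ge1$,*
$$W(P)-W(P^Z)\lesssim\sqrt k\,Z^{-1/32}.$$

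The optimal plan itself need not stay in $I(Z)$, since it can wander where $P$ is nearly linear. The lemma says that some other plan does almost as well while rarely leaving $I(Z)$. Any positive exponent would serve in what follows.

### 3.3 A Tolerance for Errors

Write $P^*(\pi)=\sup_{z\ge0}\{P(z)-\pi z\}$ for $\pi\ge0$. Fix $\eta\in(0,1/2]$ and set
$$J=\lceil32\log_2(1/\eta)\rceil,\quad a_j=1+2^j\delta,\quad I_j=I(2^j),\quad P_j=P^{2^j},\quad \mu_j=\eta\,2^{j/64}/100 .$$
Define
$$\tau(\pi)=\eta\delta+\sum_{j=0}^{J-1}\mu_j\big(P_J^*(\pi)-P_j^*(\pi)\big).\tag{3.2}$$
Every term is nonnegative.

**Proposition 2 (Tolerance).** *Let $P$ be normalized, and let $Q$ be continuous, concave and nondecreasing on $[0,\infty)$. If $Q^*\ge P_J^*-\tau$ on $[0,\infty)$, then $W(P)-W(Q)\lesssim\eta\sqrt k$.*

The tolerance grows with the distance from the rate $z=1$. This will make the numbers of experiments needed at successive distances summable.

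## 4 Near-Optimal Experiments and the Value of Information

We now turn Proposition 2 into a procedure and construct distributions showing that it cannot be improved by more than a constant factor. Proofs are in Appendix B.

### 4.1 Choosing the Prices

Let $A$ be the grid of powers of $1+\eta\delta$ in $[1,H]$, and let $P$ be the normalized version of $P_A$. Its graph is a polygon. To *select* a point $z$ is to add to a set $B$ the grid prices at the ends of an edge above $z$, so that $P_B(z)=P(z)$. The *size* of an interval is its length times the difference between the largest and smallest slopes of $P$ inside it.

The procedure is as follows.

1. Cut $I_J$ into the *core* $I_1$ and, for $2\le j\le J$, the two *rings* of index $j$ that make up $I_j\setminus I_{j-1}$.
2. In a ring of index $j$ and length $d$, let $\pi_0$ be the slope of $P$ just inside the end nearer to $1$. Cut the ring where $d\,|P'-\pi_0|$ passes the levels $2^l\delta$, for $-j\le l<j$. The resulting intervals and the core are the *cells*.
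3. Cut each cell into *pieces* whose sizes are at most $\xi$ times the size of the cell. Here $\xi=\eta/12$ for the core and $\xi=\mu_{j-2}/4$ in a ring of index $j$.
4. Select the ends of all pieces and use the optimal policy for $B$.

**Proposition 3 (Guarantee of the procedure).** *For every distribution, any set $B$ obtained in this way satisfies $V-V_B\lesssim\eta\delta V$, and the cuts can be chosen so that $|B|\lesssim\eta^{-1/2}$. If $F$ is regular, the procedure can be carried out with*
$$O\Big(\log\frac{\log H}{\eta\delta}+\eta^{-1/2}\Big)$$
*experiments, for $H\ge4$.*

### 4.2 Candidate Worst-Case Distributions

In the hard instances, virtual values range over $[0,1]$ while the conversion rate changes only by a fraction of order $\delta$. Ordinary fluctuations in sales then move the opportunity cost over the whole range, and the seller's prices barely affect its path.

Measure prices in units of $H$. Fix $\rho\in(0,1/2]$, an integer $m\ge1$ and a small absolute constant $\kappa\le1/20$. Put $\beta=\kappa\delta$, $\alpha=e^{-\beta}$ and $h=1/(2m)$. Divide $[1/4,3/4]$ into $m$ *bins* of length $h$ with centers $y_i$. Fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $|\psi''|\le1/4$ and $\psi(u)=\theta u$ for $|u|\le1/4$, where $\theta>0$ is an absolute constant. For $\sigma\in\{\pm1\}^m$ or $\sigma=0$, and for $y\in[0,1]$, define
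$$\Pi_\sigma(y)=\frac{e^{-\beta y}-\alpha}{\beta}+\beta h^2\sum_i\sigma_i\,\psi\Big(\frac{y-y_i}{h}\Big),\qquad \lambda_\sigma=-\Pi_\sigma',\qquad p_\sigma(y)=y+\frac{\Pi_\sigma(y)}{\lambda_\sigma(y)} .$$
The price $p_\sigma$ increases from $\underline p=(1-\alpha)/\beta$ to $1$. Let $F_\sigma$ have conversion rates $q(p_\sigma(y))=\rho\lambda_\sigma(y)$, with $q(p)=\min\{1,\rho\underline p/p\}$ below $\underline p$ and $q(p)=0$ above $1$.

**Proposition 4 (Lower bounds).** *Let $H\ge4$ and $k,N\ge1$. There is a season length for which the following hold, with $\rho=1/2$ and $m=2N$.*

*(i) Every procedure with at most $N$ experiments loses an $\Omega(1/(N^2\sqrt k))$ fraction of $V$ on some $F_\sigma$.*

*(ii) On $F_0$, every policy restricted to a fixed set of $N$ prices loses an $\Omega(1/(N^2\sqrt k))$ fraction of $V$.*

*All these distributions are regular.*

### 4.3 Main Characterization

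**Theorem 1 (Number of experiments).** *For all $k\ge1$, $H\ge4$ and $0<\epsilon\le1/100$,*
$$N(\epsilon,k,H)=\Theta\Big(\log\frac{\log H}{\epsilon}+\frac{1}{\epsilon^{1/2}k^{1/4}}\Big).$$
*The upper bound is attained by a deterministic procedure whose policy posts only tested prices.*

The first term is needed even when the season brings one buyer in expectation. The second is needed when the expected number of buyers is of order $k$.

**Theorem 2 (Price ladders).** *Let $k\ge1$ and $m\ge2$. For every $T$ and every distribution on $[1,H]$, some set $B$ of at most $m$ prices satisfies*
$$1-V_B/V\lesssim\frac1{m^2\sqrt k}.$$
*If $H\ge4$, there are a season length and a regular distribution for which $1-V_B/V\gtrsim1/(m^2\sqrt k)$ for every set $B$ of at most $m$ prices.*

Thus, apart from the logarithmic term, an uninformed seller needs only as many experiments, in order, as a fully informed seller needs prices in the worst case.

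## 5 Applications to Auctions and Networks

The factor $1/\sqrt k$ in Theorem 2 is the gap in (3.1) between the problem and its deterministic relaxation. We now show that this gap bounds the need for experiments in a wide class of problems, at the cost of logarithmic factors. Proofs are in Appendix C.

### 5.1 General Selling Environments

There are $n$ segments. Segment $j$ brings $T_j$ buyers in expectation and has its own regular distribution on $[1,H]$, with $H\ge4$. Let $T=\sum_jT_j\ge1$. An experiment reveals one conversion rate of one segment. Define $P_{j,B}$ as in Section 3.1, without normalization, and let $R_{j,B}(u)=uP_{j,B}(1/u)$ on $[0,1]$. This is the best revenue from one buyer under a lottery over prices in $B$ that sells with probability at most $u$. Write $R_j=R_{j,[1,H]}$.

An *environment* is described by a set $\mathcal M$ of vectors $\nu=(\nu_1,\dots,\nu_n)$, where $\nu_j$ is a measure of mass $T_j$ on $[0,1]$ that records the sale probabilities offered to segment $j$. The set $\mathcal M$ does not depend on the distributions. We require that
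$$\sup_{\nu\in\mathcal M}\ \sum_j\int R_{j,B_j}\,d\nu_j\tag{5.1}$$
equal the optimal revenue $V$ when every $B_j=[1,H]$. For finite sets $B_j$, we require that a seller who knows the conversion rates on these sets can earn (5.1).

Let $\mathcal Q\subseteq[0,1]^n$ be a known compact convex set that contains the vector $(T_j^{-1}\int u\,d\nu_j)_j$ for every $\nu\in\mathcal M$. The deterministic relaxation is $\Phi=\max_{u\in\mathcal Q}\sum_jT_jR_j(u_j)$.

**Theorem 3 (General upper bound).** *Suppose that $V\ge1/2$ and $V\ge(1-g)\Phi$ for a known $g\in[0,1/2]$. Let $0<\epsilon\le1/2$ and $L=\log(HT/\epsilon)$. Then $O(L^3+L^2\sqrt{g/\epsilon})$ experiments per segment suffice to earn $(1-\epsilon)V$.*

### 5.2 Networks and Multi-Unit Auctions

In network pricing (Gallego and van Ryzin 1997), the segments are products that share resources.

**Corollary 1 (Networks).** *Suppose that products have independent Poisson arrivals of known constant rates, with $T_j\ge1$, and regular values on $[1,H]$. Suppose that each product uses one unit each of at most $d\le\sqrt k$ resources, and that every capacity is an integer at least $k$. Then $O(L^3+L^2d^{1/2}\epsilon^{-1/2}k^{-1/4})$ experiments per product suffice to earn a $1-\epsilon$ fraction of the optimal dynamic revenue.*

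In an auction, each segment is one unit-demand bidder. We call an auction *truthful* if it is dominant-strategy incentive compatible and individually rational at every bid profile, in expectation over its own randomness.

**Theorem 4 (Auctions).** *Consider $k$ units and $n$ bidders with independent regular values on $[1,H]$, where $H\ge4$. Let $0<\epsilon\le1/2$ and $L=\log(nH/\epsilon)$.*

*(i) A total of $O\big(n(L^3+L^2\epsilon^{-1/2}k^{-1/4})\big)$ experiments suffices to construct a truthful auction that earns a $1-\epsilon$ fraction of the optimal revenue.*

*(ii) Suppose that $n\ge2k$, $H\ge2n/k$ and $\epsilon\sqrt k$ is below a small absolute constant. Then every procedure that outputs a truthful auction with this guarantee in expectation needs $\Omega(n\,\epsilon^{-1/2}k^{-1/4})$ experiments.*

## 6 Conclusion

We determined, up to absolute constants, the worst-case number of exact price experiments needed for single-resource dynamic pricing under regular demand. Finding the right price level takes logarithmically many experiments. Responding well to fluctuations in sales takes a further number of order $(\epsilon\sqrt k)^{-1/2}$, and the same quantity governs multi-unit auctions up to logarithmic factors.

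Three questions remain open. Our analysis does not cover conversion rates estimated from finite samples. The logarithmic factors in Section 5 may be removable. Finally, substitution between products falls outside our environments, since demand can then no longer be measured one curve at a time.

## Appendix A. Proof of Results in Section 3

For a plan, let $t_s=T-\int_0^sz_u\,du$ be the remaining budget, and let $x_s$ be $k$ minus the number of jumps up to time $s$.

**Proof of Proposition 1.** Let $\bar p=\sup\{p\in A:q(p)>0\}$. Extra stock cannot hurt, so $c(t,x)\ge0$. By (2.1), $\partial_tc\le\Pi_A(c)\le(\bar p-c)^+$, and $c(0,x)=0$. Hence $c<\bar p$. It follows that $\pi=\Pi_A(c)$ is positive and is attained at a price $p(t,x)$ with positive conversion rate, which we choose measurably.

Dividing $\pi\ge(p-c)q(p)$ by $q(p)$ gives $p\le c+\pi z(p)$. Therefore
$$P_A(z)\le c(t,x)+z\,\partial_tV_A(t,x)\qquad\text{for all }z\ge0.\tag{A.1}$$
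Equality holds at $z=z(p(t,x))$, and also at $z=0$ when $t=0$. For any plan, Dynkin's formula and $V_A(t_S,0)=0$ give
$$V_A=\mathbb E\int_0^S\big[c(t_s,x_s)+z_s\,\partial_tV_A(t_s,x_s)\big]ds .$$
By (A.1), $V_A\ge W(P_A)$. Equality is attained by the plan with $z_s=z(p(t_s,x_{s-}))$ while $t_s>0$ and $z_s=0$ afterwards. Between jumps, this plan is defined by $ds=-q(p(t,x))\,dt$. ∎

**Proof of Lemma 1.** The plan used for (3.1) gives $W(P^Z)\ge k-5\sqrt k/2$, which settles the case $Z<16$. In Steps 1 and 2 we assume $16\le Z\le\sqrt k$ and prove
$$W(P)-W(P^Z)\lesssim\sqrt k\,Z^{-1/4}.\tag{A.2}$$
Put $w=Z\delta/2\le1/2$. Then $[1-w,1+w]\subseteq I(Z)$, and the slopes of $P$ on this interval lie in $[0,2]$.

*Step 1: two rates from which little is lost.* Let $v=wZ^{-1/4}$. Each of $[1-w,1]$ and $[1,1+w]$ contains at least $Z^{1/4}/4$ non-overlapping intervals of length $2v$. On one interval from each side, the slope of $P$ varies by at most $8Z^{-1/4}$. Let $b^-<1<b^+$ be the midpoints of these two intervals.

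Let $b\in\{b^-,b^+\}$, and suppose that $x\le k$ jumps and a budget of at least $bx$ remain. We claim that some continuation earns, under $P^Z$, at least
$$xP(b)-O(\sqrt k\,Z^{-1/4}).\tag{A.3}$$
Let $\ell=\lceil kZ^{-1/2}\rceil$, so that $\sqrt\ell\lesssim\sqrt kZ^{-1/4}$ and $v\ell\ge\sqrt kZ^{1/4}/2$. We first define a rate $r_s$ that ignores the budget. If $x\le\ell$, take $r_s=b$. Otherwise use rate $b$ until $\ell$ jumps remain, and let $X$ be $b(x-\ell)$ minus the amount spent so far. Then use the constant rate $b+\min\{v,\max\{-v,X/\ell\}\}$.

Let $Y$ be the total amount spent. We have $\mathbb EX^2\le3k$, and the last $\ell$ jumps take a time that is independent of $X$ and has mean and variance $\ell$. Setting $X=0$ when $x\le\ell$, we get in both cases
$$\mathbb E|Y-bx|\le\mathbb E(|X|-v\ell)^++2\sqrt\ell\le\frac{\mathbb EX^2}{4v\ell}+2\sqrt\ell\lesssim\sqrt kZ^{-1/4},$$
and $\mathbb E\int|r_s-b|\,ds\le\mathbb E|X|\le2\sqrt k$. By the choice of $b$,
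$$P(r_s)\ge P(b)+P'(b+)(r_s-b)-8Z^{-1/4}|r_s-b| .$$
Since $\mathbb E\int(r_s-b)\,ds=\mathbb EY-bx$, the expectation of $\int P(r_s)\,ds$ is at least (A.3). Now switch to rate zero once $bx$ has been spent. As $r_s\ge1/2$, this affects a time of at most $2(Y-bx)^+$, at a cost of at most $6$ per unit time. The claim follows.

*Step 2: reaching one of these rates.* Extend $P$ from $[1-w,1+w]$ to $[0,\infty)$ linearly, with its extreme slopes $\pi_1\ge\pi_2$ on that interval. The extension $\tilde P$ satisfies $\tilde P\ge P$. Write
$$\tilde P(z)=\tilde P(0)+\pi_2z+G(z).$$
Then $G$ is concave and nondecreasing with $G(0)=0$. It has its largest slope $\pi_1-\pi_2$ on $[0,1-w]$ and is constant beyond $1+w$.

Given a plan $z$, let $z'$ equal $z$ clipped to $[1-w,1+w]$ until the budget of $z'$ runs out, and zero afterwards. On every path, $\int G(z')\ge\int G(z)$. Indeed, lowering rates to $1+w$ saves budget and leaves $G$ unchanged. Raising rates to $1-w$ then spends some extra amount $e$ and gains $(\pi_1-\pi_2)e$. It displaces at most $e$ of later spending, which was worth at most $(\pi_1-\pi_2)e$. Hence
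$$\mathbb E\int_0^SP(z_s)\,ds\le k\tilde P(0)+\pi_2k+\mathbb E\int_0^SG(z'_s)\,ds.\tag{A.4}$$

Run $z'$ until the first time $\vartheta$ at which $t_s\le b^-x_s$ or $t_s\ge b^+x_s$. Then $\vartheta\le S$, and $z'\in[1-w,1+w]$ before $\vartheta$. The ratio $t_s/x_s$ falls continuously between jumps and rises at jumps. So the state $(t,x)$ at time $\vartheta$ satisfies $0\le t-bx\le3/2$ for some $b\in\{b^-,b^+\}$.

Given this state, the expected remaining lifetime is $x$, and the tangent to $G$ at $b$ bounds the expectation of $\int_\vartheta^SG(z')$ by $xG(b)+G'(b+)(t-bx)$. Also $k=\mathbb E(\vartheta+x)$ and $k=\int_0^\vartheta z'+t$. The right side of (A.4) is therefore at most
$$\mathbb E\Big[\int_0^\vartheta P(z'_s)\,ds+xP(b)\Big]+3 .$$
Following $z'$ until $\vartheta$ and then the continuation of Step 1 proves (A.2), because $\sqrt kZ^{-1/4}\ge1$.

*Step 3: wide windows.* Let $Z>\sqrt k$ and $a=1+Z\delta$. The function $P^Z$ increases with $Z$, and (A.2) now holds for all $1\le Z\le\sqrt k$. Applied at $\sqrt k$, it bounds the loss by $O(k^{3/8})$. This is $O(\sqrt kZ^{-1/32})$ when $Z\le k^4$.

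For $Z>k^4$, start from any plan $z$ and postpone spending in excess of rate $a$. That is, keep a backlog, and let $z'=a$ while the backlog is positive and $z'=\min\{z,a\}$ otherwise. On each completed period of positive backlog, $z$ averages $a$, so $z'$ earns at least as much as $z$ by Jensen's inequality. These periods have total length at most $k/a$. Hence the probability that a jump, and in particular $S$, falls in one of them is at most $k/a$. Since $P(z)\le1+z$, an unfinished period is worth at most $2k$ to $z$. Thus $z'$ loses at most $2k^2/a$.

Next let $\gamma=a^{-1/2}$, and let $\hat z$ use rate $\gamma$ until time $k/\gamma$ and zero afterwards. The plan $z''=(1-\gamma)z'+\gamma\hat z$ satisfies $P(z'')\ge(1-\gamma)P(z')$. It lies in $[1/a,a]$ until time $k/\gamma$, and afterwards $P^Z(z'')\ge P(z'')-5$. The further loss is at most
$$\gamma k+5\,\mathbb E(S-k/\gamma)^+\le\gamma k+\frac{5\gamma\,\mathbb ES^2}{4k}\lesssim\gamma k .$$
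The total loss is $O(k^2a^{-1/2})$. Finally, $k^2a^{-1/2}\le k^{9/4}Z^{-1/2}\le\sqrt kZ^{-1/16}$ for $Z>k^4$. ∎

**Proof of Proposition 2.** Summing the geometric series gives $\sum_{j<J}\mu_j\le1$. Let $\bar\mu_j=\mu_j$ for $j<J$ and $\bar\mu_J=1-\sum_{j<J}\mu_j$. The hypothesis says that $Q^*\ge\sum_{j\le J}\bar\mu_jP_j^*-\eta\delta$. For any $z^0,\dots,z^J\ge0$, concavity and monotonicity of $Q$ give
$$Q\Big(\sum_j\bar\mu_jz^j\Big)=\inf_{\pi\ge0}\Big\{Q^*(\pi)+\pi\sum_j\bar\mu_jz^j\Big\}\ge\sum_j\bar\mu_jP_j(z^j)-\eta\delta .$$
An average of plans is a plan, so $W(Q)\ge\sum_j\bar\mu_jW(P_j)-\eta\sqrt k$. By Lemma 1,
$$W(P)-W(Q)\lesssim\sqrt k\,\Big(\eta+\eta\sum_{j\ge0}2^{-j/64}+2^{-J/32}\Big)\lesssim\eta\sqrt k .\qquad∎$$

## Appendix B. Proof of Results in Section 4

### B.1 Proof of Proposition 3

**Lemma B-1 (Subdivision).** *Let $K$ be an interval under a concave nondecreasing polygon, and let $\xi\in(0,1]$.*

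*(a) $K$ can be cut into $O(\xi^{-1/2})$ pieces of size at most $\xi\,\mathrm{size}(K)$.*

*(b) Suppose that the two edges at the ends of $K$ are known, and that between them lie $M$ edges whose vertical increments are positive and within a factor $9$ of each other. Then pieces of this size can be found by inspecting $O(\xi^{-1/2}+\log(2/\xi)\log(M+2))$ vertices, each specified by its index.*

**Proof.** (a) Let $r=\lceil\xi^{-1/2}\rceil$. Cut $K$ into $r$ equal lengths, and cut also where the slope passes the levels that divide its range into $r$ equal parts.

(b) Let $D$ be the length of $K$ and $\Delta$ the spread of its slopes. Cut off the two end edges, which have size zero. Let $\bar\pi$ be the largest remaining slope. If all remaining slopes are at least $\bar\pi/2$, treat the remainder as a single class, with index $i=1$.

Otherwise $\Delta\ge\bar\pi/2$. Cut by binary search where the slope passes $2^{-i}\bar\pi$, for $1\le i\le\lceil\log_2(2/\xi)\rceil$. The last part has slopes at most $\xi\Delta$ and needs no more cuts. Call the other parts classes $i=1,2,\dots$.

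In class $i$, the slopes have spread at most $2^{1-i}\Delta$ and lie within a factor $2$ of each other. Its edges therefore have horizontal lengths within a factor $18$. Recursively halve, by number of edges, every block of the class whose size exceeds $\xi D\Delta$. Each split requires $O(1)$ vertices.

A block that is split at depth $s$ has at least two edges. It thus has at most a $2^{1-s}$ share of the edges of the class, and length at most $36\cdot2^{-s}D$. The spreads of the blocks at one depth sum to at most $2^{1-i}\Delta$. So the number of splits at depth $s$ is at most $\min\{2^s,\,72\cdot2^{-s-i}/\xi\}$. Summing over $s$ gives $O(2^{-i/2}\xi^{-1/2})$, and summing over $i$ finishes the proof. ∎

**Proof of Proposition 3.** *Step 1: revenue.* We verify that $P_B^*\ge P_J^*-\tau$. Fix $\pi\ge0$, and note that
$$P_j^*(\pi)=\max\Big\{-4,\ \max_{z\in I_j}\big(P(z)-\pi z\big)\Big\}.$$
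If $P_J^*(\pi)=-4$, or if the maximum over $I_J$ is attained at a selected point, then $P_B^*(\pi)\ge P_J^*(\pi)$. Otherwise the maximum is attained inside a piece $K$, the number $\pi$ lies between the extreme slopes of $K$, and $P_J^*(\pi)-P_B^*(\pi)\le\mathrm{size}(K)$. It suffices to show that $\mathrm{size}(K)\le\tau(\pi)$.

The core has length at most $4\delta$ and slopes at most $3$. Its pieces have size at most $\eta\delta$, as required.

Suppose that $K$ lies in a ring of index $j$ and length $d$. We claim that
$$P_J^*(\pi)-P_{j-2}^*(\pi)\ge\tfrac12\,d\,|\pi-\pi_0|.\tag{B.1}$$
For the right ring, $\pi\le\pi_0$, so $P(z)-\pi z$ increases from zero on $[0,a_{j-1}]$ with slope at least $\pi_0-\pi$. Its value at $a_{j-2}$ is $P_{j-2}^*(\pi)$, and $a_{j-1}-a_{j-2}=d/2$. This gives (B.1).

For the left ring, $\pi_0\le\pi\le a_j\le4a_{j-2}$. The function $P(z)-\pi z$ decreases on $[1/a_{j-1},\infty)$ at rate at least $\pi-\pi_0$. Its value at $1/a_{j-2}$ is at least $-4$, and so equals $P_{j-2}^*(\pi)$. Since $d=2^{j-1}\delta/(a_{j-1}a_j)$, we have $1/a_{j-2}-1/a_{j-1}\ge d/2$. This again gives (B.1).

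Slopes are at most $1$ in the right ring and at most $a_j$ in the left ring. Thus $d\,|P'-\pi_0|\le2^j\delta$ in both. On each cell, this quantity lies either in $(2^{l-1}\delta,2^l\delta]$ for some $-j<l\le j$, or in $[0,2^l\delta]$ with $l=-j$. The cell has size at most $2^l\delta$. In the first case, (B.1) gives $\tau(\pi)\ge\mu_{j-2}2^l\delta/4$. In the second case, the same bound follows from $\tau\ge\eta\delta$. Hence $\mathrm{size}(K)\le\tau(\pi)$.

Propositions 1 and 2 and (3.1) now give $V_A-V_B\lesssim\eta\delta V_A$. Rounding a price down to the grid does not increase $z$, so $P_A\ge P_{[1,H]}/(1+\eta\delta)$ and $V_A\ge V/(1+\eta\delta)$. This proves the revenue bound.

*Step 2: number of prices.* There are $O(j)$ cells in the rings of index $j$. By Lemma B-1(a), the number of pieces is
$$O\Big(\eta^{-1/2}\sum_{j\ge1}j\,2^{-j/128}\Big)=O(\eta^{-1/2}).\tag{B.2}$$

*Step 3: number of experiments.* Let $F$ be regular. One binary search finds the highest grid price with $q>0$. The reciprocal revenue $z(p)/p$ is convex in $1/p$, so a second binary search finds a grid price that maximizes $pq(p)$. By convexity of $z$, the graph of $P_A$ consists of three parts: a segment from the origin to this maximizer, the chain through all consecutive grid prices from there to the highest one that sells, and a horizontal ray.

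Each vertex can thus be inspected with one experiment and each slope with two. Three more binary searches find the edges above $z=1$, which fixes the normalization, and above the two ends of $I_J$. These five searches use $O(\log(\log H/(\eta\delta)))$ experiments.

Vertices above $I_J$ have normalized prices in $[1/a_J,a_J]$. Their number is at most
$$1+\frac{2\log a_J}{\log(1+\eta\delta)}\lesssim\frac{2^J}{\eta}\le\eta^{-O(1)} .$$
Each later binary search therefore uses $O(\log(1/\eta))$ experiments, and such searches locate all $O(J^2)$ cells. Within a cell, $z$ varies by a factor of at most $9$. The same then holds for prices and for their increments on the geometric grid, so Lemma B-1(b) applies. By (B.2), the experiments after the first five searches number $O(\eta^{-1/2}+\log^4(1/\eta))=O(\eta^{-1/2})$. ∎

### B.2 Proof of Proposition 4

We first record the properties of the family. The *shortfall* of price $p$ at cost $c$ is $\rho\Pi_\sigma(c)-(p-c)q(p)$. For $y$ in the middle half of bin $i$, we call $p$ *wrong at $y$* if $\sigma_i(p-p_0(y))\le0$.

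**Lemma B-2.** *Let $H\ge2/\rho$.*

*(a) $F_\sigma$ is regular and supported in $[1/H,1]$. The conversion rate at any given price depends on at most one sign $\sigma_i$.*

*(b) For $c,y\in[0,1]$, we have $\max_p(p-c)q(p)=\rho\Pi_\sigma(c)$, and the shortfall of $p_\sigma(y)$ at cost $c$ is at least $\rho\beta(y-c)^2/4$.*

*(c) Let $\sigma\in\{\pm1\}^m$. If $p\in[\underline p,1]$ is wrong at $y$ and $|c-y|\le\theta h/120$, then the shortfall of $p$ at cost $c$ is $\Omega(\rho\beta h^2)$.*

**Proof.** We have $\beta/2\le\Pi_\sigma''\le2\beta$, and $\lambda_\sigma$ decreases from $1$ to $\alpha$. Also $\alpha(1-y)\le\Pi_\sigma(y)\le1$. Differentiation gives
$$p_\sigma'=\Pi_\sigma\Pi_\sigma''/\lambda_\sigma^2\in(0,3\beta]\quad\text{on }[0,1).$$
The derivative of $z$ at $p_\sigma(y)$ is $1/(\rho\Pi_\sigma(y))$. It increases with $y$, and at $y=0$ it equals the slope of $z$ on $[\rho\underline p,\underline p]$. So $z$ is convex. The support starts at $\rho\underline p\ge\rho/2\ge1/H$. The image of bin $i$ under $p_\sigma$ does not depend on $\sigma$, and on that image $q$ depends only on $\sigma_i$. This proves (a).

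The profit of $p_\sigma(y)$ at cost $c$ is $\rho[\Pi_\sigma(y)+\Pi_\sigma'(y)(c-y)]$. Prices outside $[\underline p,1]$ earn no more than the nearer endpoint. Strong convexity of $\Pi_\sigma$ gives (b).

For $y$ in the middle half of bin $i$, direct substitution gives
$$\sigma_i\big(p_\sigma(y)-p_0(y)\big)=\frac{\theta\beta h}{\lambda_\sigma(y)}\Big(\frac{\Pi_0(y)}{\lambda_0(y)}+y-y_i\Big)\ge\theta\beta h\Big(\frac15-\frac18\Big)\ge\frac{\theta\beta h}{20}.$$
Since $p_\sigma'\le3\beta$, a wrong price $p=p_\sigma(y')$ has $|y'-y|\ge\theta h/60$. Then $|y'-c|\ge\theta h/120$, and (c) follows from (b). ∎

For the rest of this subsection, $\rho=1/2$, and time is rescaled so that buyers arrive at rate $2$. Equation (2.1) then holds with $\Pi_\sigma$ in place of $\Pi_A$. By (2.2), the loss of a policy is the expected sum of its shortfalls. Let $c_\sigma(t,x)$ be the opportunity cost under $F_\sigma$, and take $T=(k+10\sqrt k)/\alpha\le12k$. Call a state $(t,x)$ *central* if
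$$k/4<x\le\lceil k/2\rceil\qquad\text{and}\qquad|\alpha t-x|\le10\sqrt k .$$

**Lemma B-3.** *(a) At central states, $|c_\sigma-c_0|\le60\kappa h$.*

*(b) Suppose that sales occur at the constant rate $\alpha$ until stock runs out. For each bin, the expected time spent in central states with $c_0$ in the middle half of that bin is $\Omega(kh)$, with a constant that does not depend on $\kappa$.*

**Proof.** Let $M_t$ be Poisson with mean $\alpha t$, and let $G_x(t)=\mathbb E\,e^{-\beta(x-M_t)^+}$. Then $G_x'=\alpha(G_{x-1}-G_x)\ge0$. Substitution shows that $x+\beta^{-1}\log G_x(t)$ solves (2.1) for $\Pi_0$. Hence $G_{x-1}/G_x=e^{\beta(1-c_0)}$. Using $G_{x-1}-G_x=(e^\beta-1)(G_x-\mathbb P(M_t\ge x))$, we obtain
$$\frac{1-e^{-\beta c_0(t,x)}}{1-\alpha}=\frac{\mathbb P(M_t\ge x)}{G_x(t)}.\tag{B.3}$$
The derivative of the left side with respect to $c_0$ lies in $[\alpha,1/\alpha]$.

Let $k/4<x\le k$ and $\alpha t\ge x-11\sqrt k$. Then $\mathbb E(x-M_t)^+\le12\sqrt k$, so $G_x(t)\ge e^{-12\kappa}\ge1/2$ by Jensen's inequality. Moreover, $\partial_t\mathbb P(M_t\ge x)=\alpha\,\mathbb P(M_t=x-1)\le x^{-1/2}$. So (B.3) gives
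$$\partial_tc_0(t,x)\le5/\sqrt k\qquad\text{in this range.}\tag{B.4}$$

(a) With the convention $c_\sigma(t,0)=1$, equation (2.1) gives
$$\partial_tc_\sigma(t,x)=\int_{c_\sigma(t,x)}^{c_\sigma(t,x-1)}\lambda_\sigma(y)\,dy,\qquad c_\sigma(0,x)=0 .$$
Apply the comparison principle for scalar Lipschitz equations, by induction on $x$. It shows first that $c_\sigma(t,x)\le c_\sigma(t,x-1)$ and that $c_\sigma$ is nondecreasing in $t$. It then shows that increasing the function $\lambda_\sigma$ pointwise increases the solution.

We have $|\lambda_\sigma/\lambda_0-1|\le\beta h$, and multiplying $\lambda_0$ by a constant only rescales time. Hence
$$c_0\big((1-\beta h)t,x\big)\le c_\sigma(t,x)\le c_0\big((1+\beta h)t,x\big).$$
At a central state, both times lie in the range of (B.4). So $|c_\sigma-c_0|\le\beta h\cdot12k\cdot5/\sqrt k=60\kappa h$.

(b) Fix a central stock level $x$. By Chebyshev's inequality, $\mathbb P(M_t\ge x)$ is at most $0.01$ at the smallest central $t$ and at least $0.89$ at the largest. By (B.3), $c_0(\cdot,x)$ crosses all of $[1/4,3/4]$ between these times. By (B.4), it lies in the middle half of each bin on a set of times of length at least $h\sqrt k/10$.

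At each such time, the stock equals $x$ with probability $e^{-s}s^j/j!$, where $j=k-x$ and $s=\alpha(T-t)\in[j,j+20\sqrt k]$. If $k\ge2$, then $j\ge k/3$, and Stirling's formula bounds this probability below by
$$e^{-1}j^{-1/2}e^{-(s-j)^2/(2j)}\gtrsim k^{-1/2}.$$
If $k=1$, it is at least $e^{-20}$. There are at least $k/4$ central stock levels, which proves (b). ∎

**Proof of Proposition 4.** *Step 1: restricting prices.* We may assume that every buyer who finds stock is offered a price in $[\underline p,1]$. Two modifications achieve this, and neither uses $\sigma$.

First, replace any price $p<\underline p$ by $\underline p$. After a refusal, report a fictitious sale to the original policy with probability $2q(p)-1$, and stop selling when the reported stock is zero. The reported history has its original law, the true stock is at least the reported stock, and the expected revenue from each buyer does not fall.

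Second, whenever the resulting policy turns a buyer away or posts a price above $1$, offer $1$ instead, stock permitting, and report no sale. Each extra sale earns $1$ and displaces at most one later sale, which would have earned at most $1$.

*Step 2: a reference law.* Draw $\sigma$ uniformly from $\{\pm1\}^m$. By Lemma B-2(a), we may let each experiment reveal one sign. At least $m/2$ bins remain untested. Given the transcript and the procedure's random choices, their signs are independent and uniform.

Let $X$ count the buyers who find a central state with $c_0$ in the middle half of an untested bin and who are offered a price that is wrong at $c_0$. Under the *reference law*, the experiments are unchanged, but each buyer who finds stock buys with probability $\alpha/2$ regardless of the price. Given the transcript, the season is then independent of the untested signs, so each relevant price is wrong with probability at least $1/2$. Since $mh=1/2$, Lemma B-3(b) gives
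$$\mathbb E_{\rm ref}X\ge c_1k$$
for an absolute constant $c_1>0$ that does not depend on $\kappa$.

*Step 3: the true law.* True purchase probabilities lie in $[\alpha/2,1/2]$. Let $\Lambda$ be the likelihood ratio of the true law to the reference law. Each buyer contributes a factor whose conditional second moment is at most $1+2\beta^2$. The number of buyers is Poisson with mean $2T$, so
$$\mathbb E_{\rm ref}\Lambda^2\le e^{4T\beta^2}\le e^{48\kappa^2},\qquad \mathbb E_{\rm ref}X^2\le(25k)^2 .$$
By the Cauchy–Schwarz inequality, $\mathbb EX\ge c_1k-25k\,(e^{48\kappa^2}-1)^{1/2}$. Fix $\kappa$ so small that this is at least $c_1k/2$ and that $60\kappa\le\theta/120$.

By Lemmas B-2(c) and B-3(a), each buyer counted by $X$ has shortfall $\Omega(\beta h^2)$. All other shortfalls are nonnegative. The loss, averaged over $\sigma$, is therefore $\Omega(k\beta h^2)=\Omega(\sqrt k/N^2)$. Since $V\le k$, this proves (i).

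For (ii), use $F_0$, and call a bin untested if no allowed price lies in the image of its interior under $p_0$. Step 1 adds only the prices $\underline p$ and $1$, so at least $m/2$ bins are untested. Let $X$ count all buyers who find a central state with $c_0$ in the middle half of such a bin. Each has shortfall at least $\rho\beta(h/4)^2/4$ by Lemma B-2(b), and the lower bound on $\mathbb EX$ holds as before. ∎

### B.3 Proofs of Theorems 1 and 2

We use the following consequence of (3.1). On a geometric grid of ratio $1+\gamma$, selecting only the point $z=1$ gives a set $B$ of at most two prices with
$$V_B\ge(1-\delta/2)V/(1+\gamma).\tag{B.5}$$

**Proof of Theorem 1.** If $\epsilon\ge\delta$, use (B.5) with $\gamma=\epsilon/2$. The first three binary searches in the proof of Proposition 3 find $B$. If $\epsilon<\delta$, use Proposition 3 with $\eta=\epsilon\sqrt k/C$ for a large absolute constant $C$. This proves the upper bound.

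For the logarithmic lower bound, take $T=1$, and let $F$ be a point mass at a value $v$ drawn uniformly from the powers of $(1-6\epsilon)^{-1}$ in $[1,H]$. There are $M\ge\log H/(7\epsilon)$ such values, and each point mass is regular. On every path, posting $v$ earns at least as much as any policy, and $V\le v$.

Exactly one buyer arrives with probability $1/e$. Given this event, a procedure with ratio $1-\epsilon$ loses at most $3\epsilon v$ in expectation. By Markov's inequality, it then offers a price in $((1-6\epsilon)v,v]$ with probability at least $1/2$. These intervals are disjoint for different $v$. Every experiment returns $0$ or $1$, so for fixed random choices and arrival time at most $2^N$ prices can be offered. Hence $2^N\ge M/2$, and $N\gtrsim\log(\log H/\epsilon)$.

In particular $N\ge1$, and Proposition 4(i) gives $N\gtrsim(\epsilon\sqrt k)^{-1/2}$. ∎

**Proof of Theorem 2.** For $m$ above an absolute constant, use Proposition 3 with $\eta=C/m^2$. For smaller $m$, use (B.5) with $\gamma=\delta$. The lower bound is Proposition 4(ii). ∎

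## Appendix C. Proof of Results in Section 5

**Proof of Theorem 3.** Restrict prices to the geometric grid of ratio $1+\epsilon/8$. Let $\hat R_j$, $\hat V$ and $\hat\Phi$ be the resulting curves and values. Since $\hat R_j\ge R_j/(1+\epsilon/8)$ and $\hat\Phi\le\Phi\le2V$,
$$V-\hat V\le\epsilon V/8,\qquad\hat\Phi-\hat V\le(2g+\epsilon/8)V.\tag{C.1}$$
Each $\hat R_j$ is a concave polygon with slopes in $[0,H]$. As in the proof of Proposition 3, its vertices are consecutive grid prices. A binary search with $O(L)$ experiments locates a given abscissa, or the place where a monotone value or slope passes a given level. We select a point by adding the prices at the ends of its edge to $B_j$. Put $\zeta=\epsilon/(32HT)$.

*Step 1: finding multipliers.* Let $f(u)=\sum_jT_j\hat R_j(u_j)$. For $c\in[0,H]^n$, let
$$G(c)=\sum_jT_j\max_{u\in[0,1]}\{\hat R_j(u)-c_ju\}+\max_{u\in\mathcal Q}\sum_jT_jc_ju_j\ \ge\ \hat\Phi .$$
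Start from any $u^0\in\mathcal Q$. In round $r$, select $0$, $1$, $u_j^r$ and all points $u_j^r\pm2^i\zeta$, $i\ge0$, that lie in $[0,1]$. Let $R_j^r$ interpolate $\hat R_j$ linearly at these points. For every $u\in[0,1]$,
$$R_j^r\Big(\frac{u+u_j^r}2\Big)\ge\frac{\hat R_j(u)+\hat R_j(u_j^r)}2-H\zeta.\tag{C.2}$$
If $|u-u_j^r|<\zeta$, this follows from the bound on slopes. Otherwise a selected point lies between the midpoint and $u$, and (C.2) follows from concavity.

Let $u^{r+1}$ maximize $\sum_jT_jR_j^r(u_j)$ over $\mathcal Q$. Define $G^r$ like $G$, with $R_j^r$ in place of $\hat R_j$. By the minimax theorem, the maximum equals $G^r(c^r)$ for some $c^r\in[0,H]^n$, which the seller can compute. Using (C.2) and $u^r\in\mathcal Q$, we get
$$f(u^{r+1})\ge G^r(c^r)\ge\tfrac12G(c^r)+\tfrac12f(u^r)-HT\zeta .$$
With $\Delta_r=\hat\Phi-f(u^r)\in[0,HT]$, this reads
$$\Delta_{r+1}+\tfrac12\big(G(c^r)-\hat\Phi\big)\le\tfrac12\Delta_r+HT\zeta .$$
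Both terms on the left are nonnegative. For $r=\lceil\log_2(1/\zeta)\rceil$, it follows that $\Delta_r\le3HT\zeta$, and that $c=c^r$ satisfies $G(c)\le\hat\Phi+5HT\zeta$. This step uses $O(L^3)$ experiments per segment.

*Step 2: relative approximation.* Define the convex function
$$D_j(u)=\max_{u'\in[0,1]}\{\hat R_j(u')-c_ju'\}-\hat R_j(u)+c_ju .$$
Both $D_j$ and $|D_j'|$ take values in $[0,H]$. For every $\nu\in\mathcal M$,
$$\sum_j\int D_j\,d\nu_j\le G(c)-\sum_j\int\hat R_j\,d\nu_j.\tag{C.3}$$
Cut $[0,1]$ at a zero of $D_j$ and wherever $D_j$ or $|D_j'|$ passes a level $2^iH\zeta$, $i\ge0$. This gives $O(L)$ intervals. On an interval where $D_j\le H\zeta$ or $|D_j'|\le H\zeta$, the chord approximates $\hat R_j$ within $H\zeta$. On any other interval, $D_j$ and $|D_j'|$ each vary by a factor of at most $2$, so the size of the interval is at most $2\min D_j$.

Let $\eta=\min\{1,\epsilon/(8g)\}$. The cuts of Lemma B-1(a) divide each interval of the second kind into $O(\eta^{-1/2})$ pieces of size at most $\eta\min D_j$. The error of a chord is at most the size of its piece. Selecting all ends takes $O(L^2\eta^{-1/2})$ experiments and gives
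$$R_{j,B_j}\ge\hat R_j-\eta D_j-H\zeta .$$
Integrate against a nearly optimal $\nu$ and apply (C.3). The seller earns at least $\hat V-\eta(G(c)-\hat V)-HT\zeta$. By (C.1) and $V\ge1/2$, her loss is at most
$$\frac{\epsilon V}8+\eta\Big(2g+\frac\epsilon8\Big)V+6HT\zeta\le\epsilon V.\qquad∎$$

**Proof of Corollary 1.** Consider the control problem in which the seller chooses, at each arrival, a probability $u$ of consuming the resources of the requested product. She must choose $u=0$ if one of them is exhausted. Let $\mathcal M$ consist of the expected occupation measures of $u$ under all policies. A pricing policy that sells with probability $u$ earns at most $R_j(u)$ from the buyer. Conversely, a lottery over $B_j$, followed if necessary by discarding resources, consumes them with probability $u$ and earns $R_{j,B_j}(u)$. So (5.1) applies.

Let $\mathcal Q$ impose the capacity constraints in expectation. Offer a maximizer of the relaxation whenever resources allow. Requests for a resource of capacity $k'$ are dominated by a Poisson process with total mean $k'$. As in (3.1), the resource is exhausted for an expected fraction at most $1/(2\sqrt{k'})$ of the season. A union bound allows $g=d/(2\sqrt k)$. Posting the price $1$ for one product shows that $V\ge1-e^{-1}$. Theorem 3 now applies. ∎

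**Proof of Theorem 4.** (i) By Myerson (1981), the optimal revenue is the expected sum of the $k$ largest numbers $R_j'(U_j)$, where the quantiles $U_j$ are independent and uniform. This equals (5.1) when $\nu_j$ is the law of bidder $j$'s threshold quantile under a monotone allocation rule. For finite $B_j$, round bids down to $B_j\cup\{0\}$ and run the optimal auction for the resulting known distributions. This auction is truthful and earns (5.1).

Take $\mathcal Q=\{u\in[0,1]^n:\sum_ju_j\le k\}$. The correlation gap bound of Yan (2011) states that, for independent Bernoulli variables $X_j$ with means $u\in\mathcal Q$ and weights $w_j\ge0$, the $k$ largest of the $w_jX_j$ have expected sum at least $(1-(2\pi k)^{-1/2})\sum_jw_ju_j$. Apply it with $X_j=\mathbf 1\{U_j\le u_j\}$ and $w_j=R_j(u_j)/u_j$. By Jensen's inequality, we may take $g=(2\pi k)^{-1/2}$. Since $V\ge1$, Theorem 3 applies.

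(ii) Let the procedure use at most $N$ experiments, where we may assume $N\ge1$. Take $\rho=k/n$ and $m=\lceil2N/n\rceil$. Give bidder $j$ the distribution $F_{\sigma^j}$, with all signs independent and uniform. By Lemma B-2(a), at least $nm/2$ pairs of a bidder and a bin remain untested. The virtual value $Y_j\in[0,1]$ satisfies $\mathbb P(Y_j\ge y)=\rho\lambda_{\sigma^j}(y)$ for $y\in(0,1]$. Its density on $(0,1)$ is at least $\rho\beta/2$.

*Step 1: separating the bidders.* Let $x_j\in[0,1]$ be the allocation. The expected revenue is at most $\mathbb E\sum_jY_jx_j$. Let $\Delta$ be the sum of the $k$ largest $Y_j$ minus $\sum_jY_jx_j$, so that the loss is at least $\mathbb E\Delta$. If $t$ is the $k$-th or the $(k+1)$-th largest virtual value, then $\sum_jx_j\le k$ gives
$$\Delta\ge\sum_j\big[(Y_j-t)^+-(Y_j-t)x_j\big],$$
and every term is nonnegative. Let $c_j$ be the $k$-th largest virtual value among the bidders other than $j$. It is one of these two values of $t$, so
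$$2\Delta\ge\sum_j\big[(Y_j-c_j)^+-(Y_j-c_j)x_j\big].\tag{C.4}$$
Given the other bids, truthfulness makes $x_j$ the allocation of a random posted price. Moving this price to the nearest point of $[\underline p,1]$ does not increase the $j$-th term of (C.4). After this change, the conditional expectation of that term is the expected shortfall of the price at cost $c_j$.

*Step 2: the law of $c_j$.* Fix all signs and $y\in(0,1)$. We claim that, among any $n-2$ bidders, exactly $k-1$ have virtual value above $y$ with probability $\Omega(k^{-1/2})$. This is trivial for $n=2$. Otherwise let $s=(k-1)/(n-2)$ and $q_l=\mathbb P(Y_l>y)\in[\alpha\rho,\rho]$. By the inequality of arithmetic and geometric means, the probability is at least
$$\binom{n-2}{k-1}\prod_lq_l^s(1-q_l)^{1-s}=\mathbb P\big(\mathrm{Bin}(n-2,s)=k-1\big)\exp\Big(-\sum_l\mathrm{KL}(s\,\|\,q_l)\Big).$$
The binomial has mode $k-1$ and variance at most $k$, so the first factor is $\Omega(k^{-1/2})$. Also $|s-q_l|\le2\sqrt k/n$, which gives
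$$\mathrm{KL}(s\,\|\,q_l)\le\frac{(s-q_l)^2}{q_l(1-q_l)}\le\frac{16}n .$$
This proves the claim. The density of $c_j$ on $(0,1)$ is therefore $\Omega((n-1)\rho\beta k^{-1/2})=\Omega(1)$, whatever the signs.

*Step 3: summing the shortfalls.* Condition on the transcript, and fix a bidder $j$ and one of his untested bins. With probability $\Omega(h)$, the cost $c_j$ lies in the middle half of that bin. The sign of the bin is independent of $c_j$ and of the price offered to $j$. That price is thus wrong at $c_j$ with conditional probability at least $1/2$. By Lemma B-2(c) and (C.4),
$$\mathbb E\Delta\gtrsim nm\cdot h\cdot\rho\beta h^2\gtrsim\sqrt k/m^2 .$$
The optimal revenue is at most $k$, so $m\gtrsim(\epsilon\sqrt k)^{-1/2}$. If $\epsilon\sqrt k$ is small enough, this forces $m\ge2$. Then $N\ge n(m-1)/2\gtrsim n\,\epsilon^{-1/2}k^{-1/4}$. ∎
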